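# Short Convergence Proofs for Three-Step Schemes in Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regmi, Argyros, Argyros and George stated a semi-local and a local convergence theorem for Newton-type three-step schemes with operator weights, under majorant conditions on the first derivative and on the weights. We give short, self-contained proofs. For invertible weights, the scheme is a one-step process whose consecutive corrections satisfy one linear recurrence, and this yields the semi-local theorem. The local theorem follows from one identity common to all substeps. The printed semi-local statement needs two corrections, to a coefficient and to one of its three alternative criteria. We prove it in the form that its original proof uses, and show by examples that the literal forms fail. The local theorem is proved with its original hypotheses and radius.

**Keywords:** three-step scheme; majorizing sequence; semi-local convergence; local convergence; Banach space

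## 1. Introduction

Let $E,E_1$ be Banach spaces and let $F:D\subset E\to E_1$ be Fréchet differentiable. A solution $x_*$ of

$$F(x)=0\tag{1}$$

is to be approximated by the scheme

$$\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n&=y_n-A_nF'(x_n)^{-1}F(y_n),\\
x_{n+1}&=z_n-B_nF'(x_n)^{-1}F(z_n),
\end{aligned}\tag{2}$$

where $A_n=A(x_n,y_n)$ and $B_n=B(x_n,y_n)$ for given maps $A,B:D\times D\to L(E,E)$. The choice $A=B=I$ gives Traub's scheme, and $A=B=O$ gives Newton's.

Regmi, Argyros, Argyros and George [1] studied (2) without higher derivatives. Their main result, [1, Theorem 1], concerns invertible weights. It deduces existence of a solution, convergence and an error bound from the convergence of a scalar majorant. Its companion, [1, Theorem 2], gives a ball of convergence around a simple solution. Both proofs analyse the three substeps separately. Related multi-step schemes are treated in [2–4]. We know of no proofs of these two theorems other than those in [1], so our comparison is with that paper.

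We do not separate the substeps. For invertible weights, the list $x_0,y_0,z_0,x_1,\dots$ is generated by a one-step process, and each correction is a linear image of the preceding one. The hypotheses of [1] bound the norms of these linear maps by the ratios of consecutive increments of the majorant. An induction on one inequality therefore proves the semi-local theorem. In the local theorem, a single estimate covers all three substeps.

The tools are classical. Majorization is due to Kantorovich [5]; see also Ortega [6] and Rheinboldt [7]. The residual identity that we use is standard for one-step Newton-like methods [7,8], and three instances of it occur in [1]. Normalizing the derivative to the identity rests on affine invariance [9]. This normalization, and our way of checking that the limit solves (1), both appear in Ferreira and Svaiter's proof of Kantorovich's theorem [10]. The hypotheses and scalar majorants come from [1]. What we contribute is the shorter derivation and the two corrections described in Remark 1.

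We write $B(x,r)$ and $B[x,r]$ for open and closed balls. As is implicit in [1], $F'$ is assumed integrable along segments in $D$; continuity of $F'$ suffices. For such a segment,

$$F(w)-F(v)=M(v,w)(w-v),\qquad M(v,w):=\int_0^1F'(v+\theta(w-v))\,d\theta .\tag{3}$$

The only other result we use is the Banach lemma [5]: if $T\in L(E,E)$ and $\|T-I\|\le p<1$, then $T$ is invertible and $\|T^{-1}\|\le 1/(1-p)$.

Section 2 introduces the majorant. Sections 3 and 4 prove the two theorems. Examples and conclusions follow in Sections 5 and 6.

## 2. Convergence of the Majorizing Sequence

Let $\psi_0,\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, and let $\eta,a_n,b_n,c_n\ge0$. Put $\bar\psi_0=\psi_0$ and $\bar\psi_n=\psi$ for $n\ge1$. Starting from $t_0=0$ and $s_0=\eta$, define

$$\begin{aligned}
u_n&=s_n+q_{3n}(s_n-t_n), & q_{3n}&=a_n\int_0^1\bar\psi_n(\theta(s_n-t_n))\,d\theta,\\
t_{n+1}&=u_n+q_{3n+1}(u_n-s_n), & q_{3n+1}&=b_n,\\
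s_{n+1}&=t_{n+1}+q_{3n+2}(t_{n+1}-u_n), & q_{3n+2}&=\frac{c_n}{1-\psi_0(t_{n+1})}.
\end{aligned}\tag{4}$$

List $t_0,s_0,u_0,t_1,\dots$ as $\tau_0,\tau_1,\tau_2,\tau_3,\dots$ and set $\delta_k=\tau_{k+1}-\tau_k$. Then (4) becomes

$$\delta_0=\eta,\qquad \delta_{k+1}=q_k\delta_k.\tag{5}$$

The only convergence condition we need is

$$\psi_0(t_n)<1\ \text{ for all } n,\qquad t_*:=\sup_n t_n<\infty.\tag{6}$$

Under (6), every $q_k$ is nonnegative, so $\{\tau_k\}$ is nondecreasing with limit $t_*$.

In place of (6), the theorem in [1] assumes one of three criteria. The next lemma serves only to show that (6) covers them, with the third corrected as in Remark 1. Given numbers $a\ge a_n$, $b\ge b_n$, $c\ge c_n$ for all $n\ge1$, put

$$f_1(t)=a\int_0^1\psi(\theta t^2\eta)\,d\theta-t,\qquad f_2(t)=b-t,\qquad f_3(t)=c+t\,\psi_0\Big(\frac{\eta}{1-t}\Big)-t.$$

**Lemma 1.** *Assume that the sequences (4) are defined, so that no denominator vanishes. Each of the following implies (6):*

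*(C1) there is $\sigma$ with $\psi_0(\sigma)<1$ and $t_n\le\sigma$ for all $n$;*

*(C2) $\psi_0$ is increasing, takes the value $1$, and $t_n\le\psi_0^{-1}(1)$ for all $n$;*

*(C3) there is $\mu\in(0,1)$ with $q_0,q_1,q_2\le\mu$ and $f_i(\mu)\le0$ for $i=1,2,3$.*

*In case (C3), $t_*\le\eta/(1-\mu)$.*

**Proof.** Since no denominator vanishes, it suffices to find an upper bound $\sigma$ for $\{t_n\}$ with $\psi_0(\sigma)\le1$. Conditions (C1) and (C2) supply one.

Under (C3), take $\sigma=\eta/(1-\mu)$. The inequality $f_3(\mu)\le0$ reads $c\le\mu(1-\psi_0(\sigma))$, so $\psi_0(\sigma)\le1$. If $q_j\in[0,\mu]$ for $j<k$, then $0\le\delta_j\le\mu^j\eta$ for $j\le k$. Hence $\tau_{k+1}\le\sigma$ and $q_k\ge0$. For $k\le2$, the bound $q_k\le\mu$ is assumed. For $k\ge3$, it follows from $f_1(\mu)\le0$, $f_2(\mu)\le0$ or $f_3(\mu)\le0$, according as $k\equiv0,1,2\pmod 3$. By induction, $\tau_k\le\sigma$ for all $k$. ∎

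**Remark 1.** Apart from the misprint $t_1=\eta$ for $s_0=\eta$, this section departs from the printed text of [1] in two places.

(a) In [1], the symbol $\bar a_n$ denotes both the coefficient of $s_n-t_n$ in the majorant and the norm $\|A_nF'(x_n)^{-1}F'(x_0)\|$. In the proof of Theorem 1 and in Remark 2 of that paper, the coefficient includes the integral factor shown in (4), and we follow this. If the coefficient is taken to be the bare norm, the theorem is false (Example 2).

(b) In [1, Lemma 3], $\mu$ is the minimum of the least zeros $\mu_i\in(0,1)$ of the $f_i$. The argument there needs $f_i(\mu)\le0$ for all three $i$, as in (C3), and the minimum need not satisfy this. Under the printed criterion, the majorant may even be undefined (Example 3). Whenever that lemma's conclusion does hold, so does (6), because $f_3(\mu_3)=0$ gives $\psi_0(\eta/(1-\mu))\le1$. Thus no valid case of it is lost.

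## 3. Semi-Local Convergence

Write $U=B[x_0,t_*]$. We number the conditions (A) as in [1].

**(A1)** $x_0\in D$, $F'(x_0)^{-1}\in L(E_1,E)$, and $\|F'(x_0)^{-1}F(x_0)\|\le\eta$.

**(A2)** $\|F'(x_0)^{-1}(F'(w)-F'(x_0))\|\le\psi_0(\|w-x_0\|)$ for $w\in U\cap D$.

**(A3)** $\|F'(x_0)^{-1}(F'(w)-F'(v))\|\le\psi(\|w-v\|)$ for $v,w\in U\cap D$.

**(A4)** The values of $A$ and $B$ are invertible, and each inequality below holds whenever its left side is defined:

$$\begin{aligned}
\|A_nF'(x_n)^{-1}F'(x_0)\|&\le a_n,\\
\|B_nF'(x_n)^{-1}\big(M(y_n,z_n)-F'(x_n)A_n^{-1}\big)\|&\le b_n,\\
\|F'(x_0)^{-1}\big(M(z_n,x_{n+1})-F'(x_n)B_n^{-1}\big)\|&\le c_n.
\end{aligned}$$

**(A5)** Condition (6) holds.

**(A6)** $U\subset D$.

**Theorem 1.** *Under (A1)–(A6), with the majorant (4), the sequences $\{x_n\},\{y_n\},\{z_n\}$ of (2) exist, lie in $U$, and converge to a common solution $x_*\in U$ of (1). For all $n\ge0$,*

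$$\|x_n-x_*\|\le t_*-t_n,\qquad \|y_n-x_*\|\le t_*-s_n,\qquad \|z_n-x_*\|\le t_*-u_n.\tag{7}$$

**Proof.** Replacing $F$ by $F'(x_0)^{-1}F$, with the same $A$ and $B$, changes neither (2) nor (A). So assume $F'(x_0)=I$. List $x_0,y_0,z_0,x_1,\dots$ as $w_0,w_1,w_2,w_3,\dots$, and put

$$d_k=w_{k+1}-w_k,\qquad (L_{3n},L_{3n+1},L_{3n+2})=\big(F'(x_n),\,F'(x_n)A_n^{-1},\,F'(x_n)B_n^{-1}\big).$$

Every substep of (2) now reads $L_kd_k=-F(w_k)$. By (3), as long as the terms are defined,

$$d_{k+1}=-L_{k+1}^{-1}\big(M(w_k,w_{k+1})-L_k\big)\,d_k.\tag{8}$$

We show by induction that $d_k$ exists and $\|d_k\|\le\delta_k$. For $k=0$ this is (A1). Suppose it holds up to $k$. Then $\|w_j-x_0\|\le\tau_j$ for $j\le k+1$, so these points and the segments between them lie in $U$. Each $x_n$ among them satisfies $\|F'(x_n)-I\|\le\psi_0(t_n)<1$. Hence $L_{k+1}$ is invertible and $d_{k+1}$ exists. The operator acting on $d_k$ in (8) has norm at most $q_k$:

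- For $k=3n$, its first factor is bounded by $a_n$. Its second is bounded by $\int_0^1\bar\psi_n(\theta\delta_k)\,d\theta$, by (A2) if $n=0$ and by (A3) otherwise.
- For $k=3n+1$, this is exactly the second inequality of (A4).
- For $k=3n+2$, its factors are bounded by $1/(1-\psi_0(t_{n+1}))$ and $c_n$, by the Banach lemma and (A4).

Thus $\|d_{k+1}\|\le q_k\delta_k=\delta_{k+1}$, which completes the induction.

Summing gives $\|w_m-w_k\|\le\tau_m-\tau_k$ for $m\ge k$. So $w_k$ converges to some $x_*\in U$, and letting $m\to\infty$ gives (7). Finally, $\|F(x_n)\|=\|F'(x_n)d_{3n}\|\le2\delta_{3n}\to0$, so $F(x_*)=0$ by continuity. ∎

**Remark 2.** In [1], $\psi$ is given on $[0,\rho]$, where $\rho$ is the least positive solution of $\psi_0(t)=1$; we may extend it by a constant. Condition (A3) is imposed there on $B[x_0,\rho]\cap D$, although the radius is printed as an undefined $s$. Since (6) forces $t_*\le\rho$, this implies our (A3). By Lemma 1, the alternative assumption $B[x_0,\eta/(1-\mu)]\subset D$ implies (A6) under (C3). Therefore Theorem 1 contains [1, Theorem 1], corrected as in Remark 1.

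The proof in [1] carries three simultaneous assertions, each with its own representation of the residual and its own chain of estimates. Here they are replaced by the comparison of (8) with (5). That proof also uses $\psi_0(t_*)<1$, which (C2) does not guarantee, and it needs $\sup c_n<\infty$ to identify the limit. We use neither. Theorem 1 also dispenses with the uniform bounds on $a_n,b_n$ and the continuity of $\psi_0,\psi$.

## 4. Local Convergence

In this section the weights need not be invertible. Let $\varphi_0,\varphi,\omega$ be functions of one variable, $h$ of two, and $h_1$ of three. All are nonnegative and nondecreasing in each variable, and each variable ranges over an interval starting at $0$. Put

$$\varphi_1(t)=\frac{\int_0^1\varphi((1-\theta)t)\,d\theta}{1-\varphi_0(t)},\qquad
\Phi(t,r,\kappa)=\varphi_1(r)+\frac{\kappa\int_0^1\omega(\theta r)\,d\theta}{(1-\varphi_0(t))(1-\varphi_0(r))}.$$

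With $r_i=\varphi_i(t)t$, the other two functions of [1, Section 4] are

$$\begin{aligned}
\varphi_2(t)&=\Phi\big(t,r_1,\varphi_0(t)+h(t,r_1)\big)\,\varphi_1(t),\\
\varphi_3(t)&=\Phi\big(t,r_2,\varphi_0(t)+h_1(t,r_1,r_2)\big)\,\varphi_2(t).
\end{aligned}$$

We consider each $\varphi_i$ where its formula is defined and all factors $1-\varphi_0(\cdot)$ are positive. This set is an interval starting at $0$, and $\varphi_i$ is nondecreasing on it.

As in [1], assume that $\varphi_i(t)=1$ has a least positive solution $R_i$ for $i=1,2,3$, and set $R=\min_i R_i$. Then $\varphi_i<1$ on $[0,R)$. Otherwise $\varphi_i$ would equal $1$ on an interval $[t,R_i]$ with $t<R_i$, contrary to minimality.

Let $F(x_*)=0$ and $\Gamma=F'(x_*)^{-1}\in L(E_1,E)$. The conditions (H) are the following, for all $x,y,z\in B(x_*,R)\cap D$.

**(H1)** $\|\Gamma F'(x)-I\|\le\varphi_0(\|x-x_*\|)$.

**(H2)**

$$\begin{aligned}
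\|\Gamma(F'(y)-F'(x))\|&\le\varphi(\|y-x\|),\\
\|\Gamma F'(x)\|&\le\omega(\|x-x_*\|),\\
\|I-\Gamma F'(y)A(x,y)\|&\le h(\|x-x_*\|,\|y-x_*\|),\\
\|I-\Gamma F'(z)B(x,y)\|&\le h_1(\|x-x_*\|,\|y-x_*\|,\|z-x_*\|).
\end{aligned}$$

**(H3)** $B[x_*,R]\subset D$.

**Theorem 2.** *Under (H1)–(H3), for every $x_0\in B(x_*,R)$ the sequences of (2) exist, lie in $B(x_*,R)$, and converge to $x_*$. With $e_n=\|x_n-x_*\|$,*

$$\|y_n-x_*\|\le\varphi_1(e_n)e_n,\qquad \|z_n-x_*\|\le\varphi_2(e_n)e_n,\qquad e_{n+1}\le\varphi_3(e_n)e_n.\tag{9}$$

**Proof.** Translate and replace $F$ by $\Gamma F$, so that $x_*=0$ and $F'(0)=I$. Let $\|x\|=t<R$; then $F'(x)$ is invertible by (H1). Every substep has the form $v^+=v-CF'(x)^{-1}F(v)$. Suppose $\|v\|\le r\le t$, and put $M=M(0,v)$. Since $F(v)=Mv$,

$$F'(v)v^+=\big(F'(v)-M\big)v+\big(F'(x)-F'(v)C\big)F'(x)^{-1}Mv.\tag{10}$$

By (H1), the left side has norm at least $(1-\varphi_0(r))\|v^+\|$. On the right, (H2) and the Banach lemma give

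$$\|F'(v)-M\|\le\int_0^1\varphi((1-\theta)r)\,d\theta,\qquad \|F'(x)^{-1}M\|\le\frac{\int_0^1\omega(\theta r)\,d\theta}{1-\varphi_0(t)}.$$

Hence $\|v^+\|\le\Phi(t,r,\kappa)\,r$ whenever $\|F'(x)-F'(v)C\|\le\kappa$.

If $e_n<R$, take $x=x_n$. By (H1) and (H2), we may apply this estimate successively with $(v,C,r,\kappa)$ equal to

$$(x_n,I,t,0),\qquad \big(y_n,A_n,r_1,\varphi_0(t)+h(t,r_1)\big),\qquad \big(z_n,B_n,r_2,\varphi_0(t)+h_1(t,r_1,r_2)\big).$$

The resulting bounds are $r_1,r_2,r_3$, each at most $t=e_n$. By induction, all iterates exist in the ball and (9) holds. Therefore $e_n\le\varphi_3(e_0)^ne_0\to0$, and (9) gives $y_n,z_n\to x_*$ as well. ∎

## 5. Numerical Examples

In all three examples, $E=E_1=D=\mathbb R$ and the computations are exact.

**Example 1** (the bounds (7) are attained). Take $F(x)=(1-x)^2$, $x_0=0$, $A=B=1$, $\eta=1/2$ and $\psi_0(t)=\psi(t)=t$. With $\varepsilon_n=(39/128)^n$, the iterates are

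$$x_n=1-\varepsilon_n,\qquad y_n=1-\tfrac12\varepsilon_n,\qquad z_n=1-\tfrac38\varepsilon_n.$$

Condition (A4) holds with equality for $a_n=1/\varepsilon_n$, $b_n=9/16$ and $c_n=169\varepsilon_n/256$. The factors $q_k$ cycle through $1/4,\ 9/16,\ 13/6$, and $(t_n,s_n,u_n)=(x_n,y_n,z_n)$. Thus Theorem 1 applies with $t_*=x_*=1$, and equality holds in (7). Here $\psi_0(t_*)=1$ and $a_n\to\infty$, so the example lies outside the scope of [1].

**Example 2** (the integral factor in (4) is needed). Take

$$F(x)=x-0.9\sin x-0.15\pi,\qquad x_0=\pi/2,\qquad \eta=F(x_0)=0.35\pi-0.9.$$

Then $F'(x_0)=1$, $|F'-1|\le0.9$, and $F(y_0)=0.9(1-\cos\eta)\ne0$. Let $B(x,y)=\pi F'(x)/F(\pi)$. Let $A(x,y)=(y-\pi)F'(x)/F(y)$ where this is defined and nonzero, and $A=1$ elsewhere. These invertible weights give $z_n=\pi$ and $x_{n+1}=0$ for all $n$, and $y_n=3\pi/2$ for $n\ge1$.

Choose $a_n,b_n,c_n$ equal to the left sides in (A4). For $n\ge1$ they do not depend on $n$, and

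$$a_nb_nc_n=\frac{|z_n-y_n|}{|F(y_n)|}\cdot\frac{|x_{n+1}-z_n|}{|z_n-y_n|}\cdot\frac{|F(x_{n+1})|}{|x_{n+1}-z_n|}=\frac{\pi}{9\pi+6}.$$

Now use $q_{3n}=a_n$ in (4), with $\psi_0\equiv0.9$ and $\psi\equiv1.8$. For $n\ge1$, the differences $s_n-t_n$ decrease geometrically with ratio $10\pi/(9\pi+6)<1$. So $\{t_n\}$ has an upper bound $\sigma$.

Replacing $\psi_0$ by $0.9+\max\{0,t-\sigma\}$ leaves the sequence unchanged and makes $\psi_0(t)=1$ solvable, as [1] requires. All the hypotheses then hold, including (C1). Yet $x_n=0$ for $n\ge1$, and $F(0)\ne0$.

**Example 3** (the minimum of the zeros does not suffice). Take $F(x)=x-1$, $x_0=0$, $A=B=1$ and $\eta=1$. The inequalities in (A1)–(A4) hold with

$$a_n=a=1,\qquad b_0=\tfrac12,\qquad b_n=b=\tfrac34\ \ (n\ge1),\qquad c_n=c=\tfrac14,$$

$$\psi\equiv\tfrac34,\qquad \psi_0(t)=\tfrac12+\tfrac{64}{5}\max\{0,t-2\}.$$

The least zeros of $f_1,f_2,f_3$ are $3/4,\ 3/4,\ 1/2$, and $q_0=q_1=q_2=1/2$. The criterion printed in [1, Lemma 3] therefore holds with $\mu=1/2$ and asserts that $t_n\le2$. However,

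$$t_2=1+\tfrac12+\tfrac14+\tfrac18+\tfrac3{32}+\tfrac9{128}=\tfrac{261}{128}>2.$$

Moreover $\psi_0(t_2)=1$, so $s_2$ is undefined.

## 6. Conclusions

With the two corrections of Remark 1, the semi-local theorem of [1] reduces to comparing the vector recurrence (8) with the scalar recurrence (5). The argument needs no uniform bounds on the coefficients, includes the boundary case $\psi_0(t_*)=1$, and gives error bounds that can be attained. The local theorem, with unchanged radius, reduces to the single identity (10). Both proofs use only the mean value formula and the Banach lemma.
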